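\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Poincar\'e inequalities of all orders in distribution and superpolynomial dimension reduction for Wiener chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F\in\mathbb D^{d+1,2}$ be a real Wiener functional with variance $\sigma^2$, and let $L^2$ be the second moment of the operator norm of its Malliavin derivative of order $d+1$. We prove that, for all $k$ and $M$, the law of $F$ is within $1$-Wasserstein distance $C_{d,M}(\sigma k^{-M}+Lk^{1+d/2})$ of the law of a polynomial of degree at most $d$ in $k$ Gaussian variables. The constant is not explicit. For $L\le\sigma$ this gives the error $C_{d,\eta}\sigma^\eta L^{1-\eta}$ for every $\eta\in(0,1)$, and we show that the limiting exponent $1$ is exact. The case $L=0$ shows that a sum of multiple Wiener--It\^o integrals of orders at most $d$ can be reduced to $k$ variables with a total variation error smaller than any power of $1/k$, uniformly in the kernels.
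\end{abstract}

\section{Introduction}
Throughout the paper, $B$ is a Brownian motion on $[0,T]$, $D$ is the Malliavin derivative, and $Z_1,Z_2,\dots$ are the Wiener integrals of an orthonormal basis of $\mathfrak H=L^2[0,T]$. We write $\cP_{d,k}$ for the real polynomials of degree at most $d$ in $Z_1,\dots,Z_k$, and $\cP_d=\bigcup_k\cP_{d,k}$. We begin with a classical fact. If $F\in\mathbb D^{d+1,2}$ and $F_{\le d}$ is its projection on the chaoses of order at most $d$, then
\begin{equation}\label{poinc}
E|F-F_{\le d}|^2\le E\|D^{d+1}F\|^2,
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm. For $d=0$ this is the Gaussian Poincar\'e inequality.

Dung \cite{Dung} proved concentration inequalities for It\^o integrals under Hilbert--Schmidt bounds on the derivative of the integrand. His Proposition 4.1 applies them to Gaussian functionals with bounded second derivatives. The resulting tail bound is what one would expect from a normal variable with the \emph{true} variance, perturbed by an error of the size of the second derivative. This suggests a question about the whole law. Is $F$ distributed like a polynomial of degree $d$, up to an error of the size of $D^{d+1}F$, even when that size is measured only in the operator norm
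$$\|g\|_{\op}:=\sup\big\{\langle g,v_0\otimes\cdots\otimes v_d\rangle:\ \|v_0\|,\dots,\|v_d\|\le1\big\}\,?$$
No such approximation is possible in $L^2(\Omega)$. Indeed, let $d\ge1$ and let $H_{d+1}$ be the normalized Hermite polynomial. Then $F=n^{-1/2}\sum_{i\le n}H_{d+1}(Z_i)$ has variance one and is orthogonal to $\cP_d$, although $\|D^{d+1}F\|_{\op}=O(n^{-1/2})$.

We show that the answer in distribution is positive, up to a subpolynomial factor. Let $d_W$ denote the $1$-Wasserstein distance, let $\sigma^2={\rm Var}(F)$ and assume that $E\|D^{d+1}F\|_{\op}^2\le L^2$. Theorem \ref{main} states that, for all $d,k,M\ge1$, there is $Q\in\cP_{d,k}$ with the same mean and variance as $F$ such that
\begin{equation}\label{intro}
d_W(F,Q)\le C_{d,M}\big(\sigma k^{-M}+Lk^{1+d/2}\big).
\end{equation}
The essential point is that $M$ is arbitrary. This has two consequences.

First, for $0<L\le\sigma$ and every $\eta\in(0,1)$, a suitable choice of $k$ gives
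\begin{equation}\label{intro2}
d_W(F,Q)\le C_{d,\eta}\,L\,(\sigma/L)^\eta.
\end{equation}
We also prove a matching lower bound: for $\sigma\le1$ and $L\to0$, the worst error is $L^{1+o(1)}$ in every degree $d\ge1$. The case $d=1$ is related to the second order Poincar\'e inequalities of Chatterjee \cite{Chat} and Nourdin, Peccati and Reinert \cite{NPR}; see also \cite{Vid}. In place of $(\sigma/L)^\eta$, the bounds of \cite{Chat,NPR} contain the factor $(E\|DF\|^4)^{1/4}/\sigma$, which is large for superconcentrated functionals. For general $d$, the higher order concentration inequalities of \cite{AW,BGS} give upper bounds on tails in terms of derivatives, but they do not identify the law.

Second, if $F$ is a sum of multiple Wiener--It\^o integrals of orders at most $d$, we may take $L=0$. Then $k$ variables reproduce the law of $F$ up to $C_{d,M}k^{-M}$ in total variation, whatever the kernels are. It follows that the standardized laws of this class have metric entropy $\delta^{-o(1)}$ at scale $\delta$. Dimension reduction for Gaussian polynomials was developed in \cite{DMN,GKR}, and limits in law of such polynomials are described in \cite{HMP}. For general $d$, the earlier bounds known to us need a number of variables at least polynomial in the inverse accuracy.

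The main new ingredient is Theorem \ref{struct}. It says that, up to a very small error, the distribution function of a Gaussian polynomial is smooth at each scale outside boundedly many short intervals, with a bound that is independent of the number of variables. Its proof combines a decomposition lemma of Kane \cite{Kane}, integration by parts and o-minimal geometry. We deduce that $k$ fixed Lipschitz test functions determine such a law, stably, up to $k^{-M}$. Eldan's stochastic localization \cite{Eldan} then writes the Gaussian measure as a mixture of Gaussian measures of dimension at most $k$ that all give the same values to these tests.

Our results concern real random variables and fixed $d$, and our constants are not explicit. We do not decide whether the factor $(\sigma/L)^\eta$ can be removed from (\ref{intro2}).

Section \ref{prel} collects the notation and the known results that we use. Section \ref{res} contains the main theorems and their proofs. Section \ref{appl} treats Gaussian functionals, multiple Wiener--It\^o integrals and It\^o stochastic integrals.

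\section{Preliminaries}\label{prel}
We follow \cite{Nualart} for Malliavin calculus. Polynomials in $Z_1,Z_2,\dots$ are dense in each space $\mathbb D^{j,2}$. For such polynomials we identify $D$ with the gradient $\nabla$. We write $\|X\|_p=(E|X|^p)^{1/p}$ and $\Phi_X(y)=P(X\le y)$. Recall that
$$d_W(X,Y)=\sup_{{\rm Lip}(\varphi)\le1}|E\varphi(X)-E\varphi(Y)|=\int_\R|\Phi_X-\Phi_Y|\,dy.$$
By hypercontractivity, for $Q\in\cP_d$ and $1\le p<\infty$,
\begin{equation}\label{hyp}
\|Q\|_p+\big\||\nabla Q|\big\|_p+\|\mathcal LQ\|_p\le C_{d,p}\|Q\|_1,\qquad\mathcal LQ:=x\cdot\nabla Q-\Delta Q.
\end{equation}
No constant in this paper depends on the number of Gaussian variables.

\begin{lem}[Kane]\label{kane}
For all integers $j,N\ge1$ there is $C=C(j,N)$ with the following property. Let $\tau\in(0,1)$, and let $Q\in\cP_j$ satisfy $\|Q\|_2\le1$ and $P(|\nabla Q|<\tau)>\tau^N$. Then there are at most $C$ pairs $a_i,b_i\in\cP_{j-1}$ such that
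$$\|a_i\|_2,\ \|b_i\|_2\le C\tau^{-1/2},\qquad\Big\|Q-\sum_ia_ib_i\Big\|_2\le C\tau^{1/2}.$$
\end{lem}
\begin{proof}
This is the decomposition lemma of \cite[Section 3]{Kane}, with $c=1/2$. There the products have degree $j$ and satisfy $\|a_i\|_2\|b_i\|_2\le C\tau^{-1/2}$, and the error bound concerns the chaos component of order $j$ of $Q-\sum a_ib_i$. The lower components form a polynomial $a_0\in\cP_{j-1}$ of norm at most $C\tau^{-1/2}$, which we include as the product $a_0\cdot1$. For $j=1$ one simply takes $a_0=EQ$.
\end{proof}

\begin{lem}\label{tv}
There are $C,\theta>0$, depending only on $d$, such that $d_{TV}(X,Y)\le Cd_W(X,Y)^\theta$ whenever $X$ and $Y$ have mean zero and variance one and lie in the sum of the chaoses of order at most $d$.
\end{lem}
\begin{proof}
See \cite{BKZ}; the inequality originates in \cite{NP}.
\end{proof}

The word \emph{definable} refers to the structure $\R_{\rm an,exp}$, which is o-minimal \cite{DMM}. We need only the following facts.
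\begin{itemize}
\item[(O1)] If $\phi(z,x)$ is a bounded semialgebraic function, then $z\mapsto\int_{[-1,1]^s}\phi(z,x)dx$ is definable \cite{CLR}.
\item[(O2)] Sets described by first order formulas in definable functions are definable, and so are derivatives of definable functions. Every definable family of nonempty sets has a definable selection \cite{vdD}.
\item[(O3)] Consider a definable family of subsets of $\R$, together with finitely many definable families of real functions on them. Each set splits into points and open intervals such that the functions are $C^1$ and monotone on each interval. The number of pieces is bounded independently of the parameters \cite{vdD}.
\end{itemize}

\section{Main results}\label{res}
We first study the law of a single polynomial. The next lemma is the usual localized integration by parts.

\begin{lem}\label{ibp}
Let $Q\in\cP_d$ with $\|Q\|_2\le K$. For $\lambda\in(0,1]$, $t\ne0$ and every integer $r\ge1$,
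$$|Ee^{itQ}|\le P(|\nabla Q|^2<\lambda)+C_{d,K,r}(\lambda^2|t|)^{-r}.$$
\end{lem}
\begin{proof}
Put $\Gamma=|\nabla Q|^2$. Consider weights $w=\phi(\Gamma/\lambda)R$, where $R$ is a polynomial and $\phi$ is smooth, vanishes on $(-\infty,1/2]$ and is bounded together with all its derivatives. Gaussian integration by parts gives $itE[we^{itQ}]=E[(\mathcal Tw)e^{itQ}]$, where, with $\phi_1(x)=\phi(x)/x$,
\begin{align*}
\mathcal Tw&=\frac w\Gamma\,\mathcal LQ-\nabla Q\cdot\nabla\frac w\Gamma\\
&=\lambda^{-1}\phi_1(\Gamma/\lambda)\big(R\,\mathcal LQ-\nabla Q\cdot\nabla R\big)-\lambda^{-2}\phi_1'(\Gamma/\lambda)\,R\,\nabla Q\cdot\nabla\Gamma.
\end{align*}
Both terms are again weights of the same kind. Start from $w_0=\phi(\Gamma/\lambda)$ with $0\le\phi\le1$ and $\phi=1$ on $[1,\infty)$. By (\ref{hyp}) and H\"older's inequality, $E|\mathcal T^rw_0|\le C_{d,K,r}\lambda^{-2r}$. Since $E|1-w_0|\le P(\Gamma<\lambda)$, the lemma follows.
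\end{proof}

Next we express a polynomial through boundedly many polynomials whose joint law is nearly smooth. The first two steps of the proof are a version of the decompositions in \cite{Kane,DKKLZ}. As in \cite{ESS}, an ultrafilter simplifies the bookkeeping.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and a sequence $\ep=(\ep_n)$ in $(0,1)$ tending to zero. In Lemma \ref{reg} and in the proof of Theorem \ref{struct}, polynomials, vectors and scalars are sequences indexed by $n$, and we omit the index. A relation is said to hold if it holds for a set of indices in $\mathcal U$. Thus either an inequality or its negation holds. Constants, exponents, bounds on degrees, and the lengths of tuples and sums do not depend on $n$. The number of Gaussian variables may depend on $n$. A quantity is \emph{moderate} if its absolute value is at most $\ep^{-C}$ for some $C$, and \emph{negligible} if its absolute value is at most $\ep^N$ for every $N$. An element of $\cP_j$ is moderate if its $L^2$ norm is.

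\begin{lem}\label{reg}
Let $Q\in\cP_d$ with $\|Q\|_2\le1$, and let $A\ge1$. There are $s\ge1$, a tuple $q\in(\cP_d)^s$ with $\|q_i\|_2\le1$, and a polynomial $h$ on $\R^s$ of bounded degree with moderate coefficients, such that
$$\|Q-h(q)\|_2\le\ep^A\qquad\text{and}\qquad\sup_{|\zeta|\ge1/\ep}|Ee^{i\zeta\cdot q}|\ \text{ is negligible}.$$
\end{lem}
\begin{proof}
For $j\ge1$, let $\cR_j$ be the set of finite sums of products $ab$, where $a,b\in\cP_{j-1}$ are moderate. It contains the moderate elements of $\cP_{j-1}$ and is stable under linear combinations with moderate coefficients. Call a tuple $q$ \emph{$j$-free} if its entries lie in $\cP_j$ and have norm at most one, and if
$$\|\xi\cdot q-R\|_2>\ep\quad\text{for all unit vectors $\xi$ and all }R\in\cR_j.$$
The empty tuple is allowed.

\smallskip\noindent{\it Step 1.} We prove the following by induction on $j$. Given moderate $p_1,\dots,p_m\in\cP_j$ and $A\ge1$, there are tuples $q^{(1)},\dots,q^{(j)}$, with $q^{(l)}$ being $l$-free, such that each $p_i$ is within $\ep^A$ in $L^2$ of a polynomial in these tuples with moderate coefficients.

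The case $j=0$ is trivial. For $j\ge1$, put $\theta=\ep^{1/(2m)}$. We build $q^{(j)}=(q_1,q_2,\dots)$ by examining $p_1,\dots,p_m$ in turn. Suppose that $q_1,\dots,q_{l-1}$ have been chosen, and let $V_{l-1}$ consist of the moderate linear combinations of these polynomials and of elements of $\cR_j$. If $p_i$ is within $\ep^{A+1}$ of an element of $V_{l-1}$, we do nothing. Otherwise there is a largest $a\in\mathbb Z$ such that $\|p_i-v\|_2\le\theta^a$ for some $v\in V_{l-1}$, and we set $q_l=\theta^{-a}(p_i-v)$. Then $p_i\in V_l$ and $\|q_l\|_2\le1$. By the maximality of $a$,
\begin{equation}\label{far}
\|q_l-v'\|_2>\theta\quad\text{for all }v'\in V_{l-1}.
\end{equation}
The resulting tuple is $j$-free. Indeed, suppose that $\|\xi\cdot q^{(j)}-R\|_2\le\ep$ with $|\xi|=1$ and $R\in\cR_j$. Then, for every $l$,
$$\theta|\xi_l|\le\ep+\sum_{i>l}|\xi_i|.$$
This is trivial if $|\xi_l|\le\ep$. Otherwise $1/\xi_l$ is moderate and it follows from (\ref{far}). Descending induction on $l$ gives $1\le\sum_i|\xi_i|\le(2/\theta)^m\ep=2^m\ep^{1/2}$, which is false.

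Each $p_i$ is now within $\ep^{A+1}$ of a moderate linear combination of the entries of $q^{(j)}$ plus a finite sum of products $ab$. Apply the induction hypothesis to all the factors $a,b$, with a sufficiently large exponent in place of $A$. The errors are polynomials of bounded degree, so (\ref{hyp}) controls them in $L^4$. Replacing the factors by their approximations therefore costs at most $\ep^{A+1}$. This completes the induction.

\smallskip\noindent{\it Step 2.} Apply Step 1 to $Q$, and let $q=(q^{(1)},\dots,q^{(d)})$ have length $s$. If $s=0$, the lemma holds with $q=Z_1$ and a constant $h$. Assume that $s\ge1$ and put $\kappa=4^{d+1}$. We claim that
\begin{equation}\label{nondeg}
\sup_{|\xi|=1}P\big(|\nabla(\xi\cdot q)|<\ep^\kappa\big)\ \text{ is negligible}.
\end{equation}
It suffices to treat an arbitrary sequence of unit vectors $\xi=(\xi^{(1)},\dots,\xi^{(d)})$. Let $j$ be the largest index with $|\xi^{(j)}|\ge\ep^{4^j}$, and put
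$$\tau=\ep^{3\cdot4^j},\qquad Q_1=\sum_{l\le j}\xi^{(l)}\cdot q^{(l)},\qquad Q_2=\xi\cdot q-Q_1.$$
Since $\|Q_2\|_2\le C\ep^{4^{j+1}}$, the bound (\ref{hyp}) shows that $P(|\nabla Q_2|\ge\tau/2)$ is negligible.

Suppose that $P(|\nabla Q_1|<\tau)$ is not negligible. Then it exceeds $\tau^N$ for some $N$. Lemma \ref{kane}, applied to $Q_1/\sqrt s$, gives $R\in\cR_j$ with $\|Q_1-R\|_2\le C\tau^{1/2}$. The terms of $Q_1$ with $l<j$ also belong to $\cR_j$. Dividing by $|\xi^{(j)}|$ and using the freeness of $q^{(j)}$, we get $\ep<C\ep^{4^j/2}\le C\ep^2$, a contradiction. As $\ep^\kappa\le\tau/2$, the claim (\ref{nondeg}) follows.

\smallskip\noindent{\it Step 3.} Use Lemma \ref{ibp} with $\lambda=\ep^{2\kappa}$ and arbitrary $r$. Together with (\ref{nondeg}), it shows that $Ee^{i\zeta\cdot q}$ is negligible, uniformly in $|\zeta|\ge\ep^{-5\kappa}$. Replacing $\ep$ by a positive power of itself does not change the meaning of moderate or negligible. The lemma follows by running the whole argument with $\ep^{1/(5\kappa)}$ and $5\kappa A$ in place of $\ep$ and $A$.
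\end{proof}

The following lemma converts smoothness in several auxiliary variables into smoothness in one further variable. We will need the loss to be linear in $b$, whatever the dimension $s$ is. The device of differentiating along a definable selection comes from proofs of the Yomdin--Gromov lemma; see \cite{PW}.

\begin{lem}\label{omin}
Consider a definable family of $C^m$ functions $G(y,w)$ on $\R\times\R^s$. There is $K$, depending only on the family and on $m$, with the following property. Let $b\ge1$, and let a member of the family satisfy $|\partial_w^\alpha G|\le b^{|\alpha|}$ on $\R\times[-1,1]^s$ for all $|\alpha|\le m$. Then, for every $\ell>0$,
$$\max_{w\in[-1,1]^s}|\partial_y^mG(y,w)|\le\ell^{-m}$$
for all $y$ outside a union of at most $K$ intervals of total length at most $Kb\ell$.
\end{lem}
\begin{proof}
We regard $b$ and $\ell$ as additional parameters. For $0\le j\le m$, let $Y_j$ be the set of $y$ such that
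$$|\partial_y^j\partial_w^\alpha G(y,w)|>\ell^{-j}b^{|\alpha|}\quad\text{for some }w\in[-1,1]^s\text{ and some }|\alpha|\le m-j.$$
We have $Y_0=\emptyset$, and $Y_m$ has boundedly many components by (O2) and (O3). It therefore suffices to show that $Y_{j+1}\setminus Y_j$ has length at most $Cb\ell$ for $j<m$.

Fix $|\alpha|\le m-j-1$ and put $U=\ell^jb^{-|\alpha|}\partial_y^j\partial_w^\alpha G$. For $y\notin Y_j$ and $w\in[-1,1]^s$, we have $|U|\le1$ and $|\partial_{w_i}U|\le b$. Let $Y$ be the set of $y\notin Y_j$ such that $|\partial_yU(y,w)|>1/\ell$ for some $w\in[-1,1]^s$. By (O2) we can choose such a point $w(y)$ definably, jointly in $y$ and the parameters. Put $u(y)=U(y,w(y))$.

By (O3), $Y$ consists of boundedly many points and open intervals, and $u,w_1,\dots,w_s$ are $C^1$ and monotone on each interval. There the chain rule gives
$$\frac1\ell<|(\partial_yU)(y,w(y))|\le|u'(y)|+b\sum_{i=1}^s|w_i'(y)|.$$
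These monotone functions take values in $[-1,1]$. Integrating, we see that each interval has length at most $2\ell(1+sb)$. It remains to sum over the intervals and over $\alpha$.
\end{proof}

We can now prove the structure theorem.

\begin{thm}\label{struct}
For all integers $d,m,A\ge1$ there is $K=K(d,m,A)$ with the following property. For every $\delta\in(0,1/K]$ and every $Q\in\cP_d$ with $\|Q\|_2\le1$, there is $g\in C^m(\R)$ such that

\noindent(i) $\int_\R|\Phi_Q-g|\,dy\le\delta^A$;

\noindent(ii) for every $\ell>0$, we have $|g^{(m)}|\le\ell^{-m}$ outside a union of at most $K$ intervals of total length at most $\ell/\delta$.
\end{thm}
\begin{proof}
If not, there are $\delta_n\le1/(n+1)$ and $Q_n$ for which the conclusion fails with $K=n+1$. We use the conventions introduced before Lemma \ref{reg}, with $\ep=\delta^{1/4}$. It suffices to prove (i) and (ii) with some constant $K$, since every set in $\mathcal U$ contains arbitrarily large indices.

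Put $\tau=\delta^{A+1}=\ep^{4A+4}$. Take $s,q,h$ from Lemma \ref{reg} with $\|Q-h(q)\|_2\le\tau$. Let $\bar q=q$ if $q\in[-1/\ep,1/\ep]^s$, and $\bar q=0$ otherwise. By (\ref{hyp}) and the Cauchy--Schwarz inequality, $P(\bar q\ne q)$ and $E|h(q)-h(\bar q)|$ are negligible.

Fix a piecewise polynomial function $\chi:\R\to[0,1]$ of class $C^{m+s+1}$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
$$\Psi_y(x)=\chi\Big(\frac{y-h(x)}\tau\Big),\qquad g_0(y)=E\Psi_y(\bar q).$$
Then
\begin{equation}\label{g0}
\int_\R|g_0-\Phi_Q|\,dy\le2\tau+E|Q-h(\bar q)|\le4\tau.
\end{equation}
Fix a smooth function $\omega:\R^s\to[0,1]$, equal to $1$ on $[-2,2]^s$ and supported in $[-3,3]^s$, and put $f_y(x)=\omega(\ep x)\Psi_y(x)$. The volume of the support of $f_y$ and its derivatives of order at most $s+1$ are moderate, uniformly in $y$. Hence, for some integer $C_1$,
\begin{equation}\label{c1}
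\sup_y\int_{\R^s}|\hat f_y(\zeta)|\,d\zeta\le\ep^{-C_1},\qquad\tau+\max_{[-2/\ep,2/\ep]^s}|h|\le\ep^{-C_1}.
\end{equation}
Let $r=2C_1+4A+5$. Choose a semialgebraic $C^m$ function $\beta$, supported in $[-1,1]^s$, with integral one and with vanishing moments of orders $1,\dots,r-1$. A tensor product of functions $(1-x^2)_+^{m+1}p(x)$, with a suitable polynomial $p$, will do. Put $\beta_\ep(x)=\ep^{-2s}\beta(x/\ep^2)$ and
$$G(y,w)=(\Psi_y*\beta_\ep)(w/\ep),\qquad g(y)=EG(y,\ep\bar q).$$

\noindent{\it Proof of (i).} We have $g(y)-g_0(y)=E(f_y*\beta_\ep-f_y)(\bar q)$. Up to a negligible error, uniform in $y$, this equals
$$E(f_y*\beta_\ep-f_y)(q)=(2\pi)^{-s}\int_{\R^s}\hat f_y(\zeta)\big(\hat\beta(\ep^2\zeta)-1\big)Ee^{i\zeta\cdot q}\,d\zeta.$$
For $|\zeta|\le1/\ep$, the vanishing moments give $|\hat\beta(\ep^2\zeta)-1|\le C\ep^r$. For $|\zeta|>1/\ep$, this factor is bounded and $Ee^{i\zeta\cdot q}$ is uniformly negligible. So $\sup|g-g_0|\le C\ep^{r-C_1}$. By (\ref{c1}), $g(y)=g_0(y)$ when $|y|\ge\ep^{-C_1}$. Therefore
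$$\int_\R|g-g_0|\,dy\le C\ep^{r-2C_1}\le\tau.$$
With (\ref{g0}), the total error is at most $5\tau\le\delta^A$.

\smallskip\noindent{\it Proof of (ii).} We can write
$$G(y,w)=\int_{[-1,1]^s}\chi\Big(\frac{y-h(w/\ep-\ep^2x)}\tau\Big)\beta(x)\,dx.$$
By (O1), these functions belong to a single definable family of $C^m$ functions, whose parameters are $\ep$, $\tau$ and the coefficients of $h$. Differentiating the kernel in the convolution gives $|\partial_w^\alpha G|\le C_2\ep^{-3|\alpha|}$ for $|\alpha|\le m$. Apply Lemma \ref{omin} to $G/C_2$, with $b=\ep^{-3}$ and with $C_2^{1/m}\ell$ in place of $\ell$. For all $\ell>0$ we obtain
$$|g^{(m)}(y)|\le\max_{w\in[-1,1]^s}|\partial_y^mG(y,w)|\le\ell^{-m}$$
outside at most $K$ intervals, whose total length is at most $C\ep^{-3}\ell\le\ell/\delta$. This proves the theorem.
\end{proof}

The exceptional intervals depend on $Q$. Nevertheless, one small family of test functions serves for all polynomials. To construct it, we isolate the entries of a sparse vector by residue classes, as in sparse recovery \cite{CM}.

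\begin{cor}\label{tests}
Let $d,M\ge1$ be integers. For every $k\ge1$ there are $1$-Lipschitz functions $\varphi_1,\dots,\varphi_k:\R\to\R$ such that
\begin{equation}\label{det}
d_W(Q,Q')\le C_{d,M}\Big(k\max_{i\le k}|E\varphi_i(Q)-E\varphi_i(Q')|+k^{-M}\Big)
\end{equation}
for all $Q,Q'\in\cP_d$ with $\|Q\|_2,\|Q'\|_2\le1$.
\end{cor}
\begin{proof}
Since $d_W(Q,Q')\le2$, we may assume that $k$ is large. Let $n$ be the power of two with $n^7\le k<(2n)^7$. Put $A=7M+3$, $m=A+1$ and $J=A\log_2n$.

Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $m$ on each interval $I_{j,i}=[i2^{-j},(i+1)2^{-j})$. It acts on each interval separately and is bounded on $L^1(\R)$, uniformly in $j$. For $f\in L^1(\R)$, put $f_0=\Pi_0f$ and $f_j=\Pi_jf-\Pi_{j-1}f$ for $j\ge1$. Write
$$f_j(y)=2^j\sum_{a=0}^{m-1}c_{j,i,a}(f)(2^jy-i)^a,\qquad y\in I_{j,i}.$$
Then $\int_{I_{j,i}}|f_j|$ and $\sum_a|c_{j,i,a}(f)|$ are comparable, with constants depending only on $m$. Consider the functionals
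$$\Lambda_{j,a,p,b}(f)=\sum_{i\equiv b\ ({\rm mod}\ p)}c_{j,i,a}(f),\qquad0\le j\le J,\quad0\le a<m,\quad0\le b<p\le n^3.$$
Their number is at most $(J+1)mn^6\le k$. Each has norm at most $C$ on $L^1(\R)$, so it can be written as $f\mapsto C\int f\varphi'$ for a $1$-Lipschitz function $\varphi$. These are our test functions, completed by zeros if necessary.

Now let $f=\Phi_Q-\Phi_{Q'}$, so that $\int f\varphi'=E\varphi(Q')-E\varphi(Q)$. Since $f$ has total variation at most $2$, and by (\ref{hyp}),
\begin{equation}\label{trunc}
\int_\R|f-\Pi_Jf|\,dy\le Cn^{-A},\qquad\int_{|y|>n}|f|\,dy\le Cn^{-A}.
\end{equation}
We claim that for each $j\le J$ there is a set $S_j$ of at most $Cn^2$ integers in $[-n^{A+1},n^{A+1}]$ such that
\begin{equation}\label{sparse}
\sum_{i\notin S_j}\sum_a|c_{j,i,a}(f)|\le Cn^{-A}.
\end{equation}
For $j=0$, take $S_0=\{-n,\dots,n-1\}$. For $j\ge1$, apply Theorem \ref{struct} to $Q$ and $Q'$ with $\delta=1/n$ and $\ell=n2^{-j}$. We get a function $g$ with $\int|f-g|\le2n^{-A}$, such that $|g^{(m)}|\le2\ell^{-m}$ outside at most $2K$ intervals of total length at most $2n^22^{-j}$. Let $S_j$ be the set of $i$ such that $I_{j,i}\subset[-n,n]$ and the dyadic parent of $I_{j,i}$ meets one of these intervals. Then $|S_j|\le Cn^2$.

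On any other parent contained in $[-n,n]$, the function $g$ is uniformly within $Cn^{-m}$ of a polynomial of degree less than $m$. The operator $\Pi_j-\Pi_{j-1}$ annihilates that polynomial. So these parents contribute at most $C(n^{1-m}+n^{-A})$ to (\ref{sparse}). The parents outside $[-n,n]$ are controlled by (\ref{trunc}). The claim follows.

Fix $i_0\in S_j$. For large $n$,
$$\prod_{i\in S_j\setminus\{i_0\}}|i-i_0|\le(2n^{A+1})^{Cn^2}<2^{n^3-1}\le{\rm lcm}(1,\dots,n^3),$$
where the last step is the elementary bound ${\rm lcm}(1,\dots,N)\ge2^{N-1}$. Hence some $p\le n^3$ does not divide this product, and $i_0$ is the only element of $S_j$ in its class modulo $p$. By (\ref{sparse}),
$$|c_{j,i_0,a}(f)|\le\max_\Lambda|\Lambda(f)|+Cn^{-A}.$$
Summing over $j$, $i_0$ and $a$, and using (\ref{trunc}) and (\ref{sparse}), we find
$$\int_\R|f|\,dy\le Cn^3\Big(\max_\Lambda|\Lambda(f)|+n^{-A}\Big).$$
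This implies (\ref{det}).
\end{proof}

Our last tool is a localization lemma in which all the pieces are Gaussian. We write $\nu_{a,\Sigma}$ for the Gaussian measure on $\R^n$ with mean $a$ and covariance $\Sigma$, and $\gamma_n=\nu_{0,I}$. Klartag \cite{Klartag} used stochastic localization to produce Gaussian pieces of low dimension. Eldan, Koehler and Zeitouni \cite{EKZ} steered the process so as to preserve a prescribed integral. The proof below adapts their arguments.

\begin{lem}\label{needle}
Let $\psi_1,\dots,\psi_k:\R^n\to\R$ be continuous with polynomial growth. There is a random pair $(a,\Sigma)$ such that $E\nu_{a,\Sigma}=\gamma_n$ and, almost surely,
$$0\le\Sigma\le I,\qquad{\rm rank}\,\Sigma\le k,\qquad\int\psi_i\,d\nu_{a,\Sigma}=\int\psi_i\,d\gamma_n\quad(1\le i\le k).$$
\end{lem}
\begin{proof}
We may assume that $n>k$. For a continuous $\psi$ of polynomial growth, put $\bar\psi(a,\Sigma)=\int\psi\,d\nu_{a,\Sigma}$. This function is continuous for $\Sigma\ge0$ and smooth for $\Sigma>0$. Its derivative with respect to $\Sigma$ in a symmetric direction $S$ is $\frac12{\rm tr}(S\nabla_a^2\bar\psi)$. For $\tau>0$, define
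$$v_i=\Sigma\nabla_a\bar\psi_i,\qquad V=\sum_{i=1}^kv_iv_i^T,\qquad U=\tau(\tau I+V)^{-1}.$$
Then $0\le U\le I$, ${\rm tr}(I-U^2)\le k$ and $|Uv_i|^2\le\|UVU\|_{\op}\le\tau$. With an auxiliary Brownian motion $W$ in $\R^n$, solve
$$da_t=\Sigma_tU_t\,dW_t,\qquad d\Sigma_t=-\Sigma_tU_t^2\Sigma_t\,dt,\qquad(a_0,\Sigma_0)=(0,I).$$
The coefficients are smooth for $\Sigma>0$, and
\begin{equation}\label{prec}
\Sigma_t^{-1}=I+\int_0^tU_s^2\,ds=(1+t)I-\int_0^t(I-U_s^2)\,ds.
\end{equation}
Thus $(1+t)^{-1}I\le\Sigma_t\le I$ and the solution is global. Moreover, $E|a_t|^2=E\,{\rm tr}(I-\Sigma_t)\le n$.

By It\^o's formula, $d\bar\psi(a_t,\Sigma_t)=(U_t\Sigma_t\nabla_a\bar\psi)\cdot dW_t$. Taking $\psi$ bounded, and then $\psi=\psi_i$, we obtain
$$E\nu_{a_t,\Sigma_t}=\gamma_n,\qquad E|\bar\psi_i(a_t,\Sigma_t)-\bar\psi_i(0,I)|^2\le\tau t.$$
The last integral in (\ref{prec}) is positive semidefinite with trace at most $kt$, so its $(k+1)$-th largest eigenvalue is at most $kt/(k+1)$. Hence the $(k+1)$-th largest eigenvalue of $\Sigma_t$ is at most $(k+1)/t$.

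Evaluate the process at $t=\tau^{-1/2}$ and let $\tau\to0$. The laws of $(a_t,\Sigma_t)$ are tight. By continuity, any weak limit has the required properties.
\end{proof}

We now come to the main theorem.

\begin{thm}\label{main}
Let $d,M\ge1$ be integers. Let $F\in\mathbb D^{d+1,2}$ satisfy ${\rm Var}(F)=\sigma^2$ and $E\|D^{d+1}F\|_{\op}^2\le L^2$. For every $k\ge1$ there is $Q\in\cP_{d,k}$, with the same mean and variance as $F$, such that
\begin{equation}\label{maineq}
d_W(F,Q)\le C_{d,M}\big(\sigma k^{-M}+Lk^{1+d/2}\big).
\end{equation}
\end{thm}
\begin{proof}
The case $\sigma=0$ is trivial, so we normalize to $EF=0$ and $\sigma=1$. For $k\le3$ we take $Q=Z_1$. Let $k\ge4$.

The operator norm is dominated by the Hilbert--Schmidt norm, so $E\|D^{d+1}F\|_{\op}^2$ is continuous on $\mathbb D^{d+1,2}$. The right side of (\ref{maineq}) is positive. By density, at the cost of doubling the constant, we may therefore assume that $F=f(Z_1,\dots,Z_n)$ for a polynomial $f$ of arbitrary degree.

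Take $\varphi_1,\dots,\varphi_{k-3}$ from Corollary \ref{tests}, and apply Lemma \ref{needle} to the $k$ functions
$$f,\qquad f^2,\qquad\|\nabla^{d+1}f\|_{\op}^2,\qquad\varphi_1\circ f,\ \dots,\ \varphi_{k-3}\circ f.$$
Let $\nu=\nu_{a,\Sigma}$ be any measure with the almost sure properties listed there. Write $\Sigma=SS^T$, where $S$ is an $n\times k$ matrix with $\|S\|_{\op}\le1$, and put
$$F_\nu=f\big(a+S(Z_1,\dots,Z_k)^T\big),\qquad Q_\nu=(F_\nu)_{\le d}\in\cP_{d,k}.$$
Then $EF_\nu=0$, $EF_\nu^2=1$ and $E\|\nabla^{d+1}F_\nu\|_{\op}^2\le L^2$. A tensor $g$ of order $d+1$ on $\R^k$ satisfies $\|g\|^2\le k^d\|g\|_{\op}^2$, as one sees by fixing its first $d$ indices. Hence (\ref{poinc}) gives
\begin{equation}\label{proj}
\|F_\nu-Q_\nu\|_2\le\rho:=Lk^{d/2},\qquad EQ_\nu=0,\qquad1-\rho\le\|Q_\nu\|_2\le1.
\end{equation}
Fix one such measure $\nu'$. For every other one, $E\varphi_i(F_\nu)=E\varphi_i(F_{\nu'})$, and so $|E\varphi_i(Q_\nu)-E\varphi_i(Q_{\nu'})|\le2\rho$. Corollary \ref{tests} yields
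$$d_W(F_\nu,Q_{\nu'})\le\rho+d_W(Q_\nu,Q_{\nu'})\le C(k\rho+k^{-M}).$$
The law of $F$ is a mixture of the laws of the $F_\nu$, so $d_W(F,Q_{\nu'})$ satisfies the same bound.

Finally, let $Q=Q_{\nu'}/\|Q_{\nu'}\|_2$, or $Q=Z_1$ if $Q_{\nu'}=0$. Then $Q$ has mean zero and variance one, and $\|Q-Q_{\nu'}\|_2\le\rho$ by (\ref{proj}). This proves (\ref{maineq}).
\end{proof}

\begin{cor}\label{near}
In the setting of Theorem \ref{main}, assume that $0<L\le\sigma$ and let $\eta\in(0,1)$. There is a polynomial $Q$ of degree at most $d$ in at most $\lceil(\sigma/L)^\eta\rceil$ Gaussian variables, with the same mean and variance as $F$, such that
$$d_W(F,Q)\le C_{d,\eta}\,\sigma^\eta L^{1-\eta}.$$
\end{cor}
\begin{proof}
Take $M=\lceil(1+d/2)/\eta\rceil$ and $k=\lceil(\sigma/L)^{1/M}\rceil$ in (\ref{maineq}).
\end{proof}

Corollary \ref{tests} also shows that the exponent cannot exceed one, even if any number of variables is allowed.

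\begin{thm}\label{sharp}
For $d\ge1$ and $L\in(0,1)$, put
$$\mathcal E_d(L)=\sup_F\ \inf_{Q\in\cP_d}d_W(F,Q),$$
where $F\in\mathbb D^{d+1,2}$ ranges over the functionals with ${\rm Var}(F)\le1$ and $E\|D^{d+1}F\|_{\op}^2\le L^2$. Then
$$\lim_{L\to0}\frac{\ln\mathcal E_d(L)}{\ln L}=1.$$
\end{thm}
\begin{proof}
Theorem \ref{main}, with $k=\lceil L^{-1/M}\rceil$ and $M$ large, gives $\mathcal E_d(L)\le C_{d,\eta}L^{1-\eta}$ for every $\eta>0$.

For the lower bound, let $k=\lceil L^{-\eta}\rceil$ and take an integer $M>d+3+1/\eta$. Fix a nonzero smooth function $\phi$, supported in $[0,1]$, with $|\phi^{(j)}|\le1/2$ for $0\le j\le d+1$. For $t$ in the unit sphere of $\R^{k+1}$, put
$$F_t=\frac12\Big(Z_1+\frac L{(k+1)^{d+1}}\sum_{i=0}^kt_i\,\phi\big((k+1)Z_1-i\big)\Big).$$
Then $\|F_t\|_2\le1$ and $\|D^{d+1}F_t\|_{\op}\le L$ almost surely. Each $F_t$ is an increasing function of $Z_1$, so
\begin{equation}\label{sep}
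d_W(F_t,F_{-t})=E|F_t-F_{-t}|\ge cLk^{-d-2}.
\end{equation}
By (\ref{hyp}) there is $C_0$ such that $\|Q\|_2\le C_0$ whenever $Q\in\cP_d$ and $E|Q|\le3$. Let $\varphi_1,\dots,\varphi_k$ be as in Corollary \ref{tests}. The Borsuk--Ulam theorem provides $t$ such that
$$E\varphi_i(F_t/C_0)=E\varphi_i(F_{-t}/C_0),\qquad1\le i\le k.$$
Choose $Q_\pm\in\cP_d$ with $d_W(F_{\pm t},Q_\pm)\le\mathcal E_d(L)+k^{-M}$. Since $\mathcal E_d(L)\le1$, we have $E|Q_\pm|\le3$. Apply (\ref{det}) to $Q_\pm/C_0$ and combine it with (\ref{sep}) to get
$$cLk^{-d-2}\le Ck\,\mathcal E_d(L)+Ck^{1-M}.$$
By the choice of $M$, the last term is $o(Lk^{-d-2})$ as $L\to0$. Therefore $\mathcal E_d(L)\ge c'L^{1+(d+3)\eta}$ for small $L$. Since $\eta$ is arbitrary, the theorem is proved.
\end{proof}

\section{Applications}\label{appl}
We now specialize the results of Section \ref{res} to three classes of random variables.

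\subsection{Gaussian functionals}
For $F\in\mathbb D^{2,4}$ with variance $\sigma^2>0$, the second order Poincar\'e inequality of \cite{NPR} reads
\begin{equation}\label{npr}
d_W\Big(\frac{F-EF}\sigma,Z_1\Big)\le\frac C{\sigma^2}\big(E\|D^2F\|_{\op}^4\big)^{1/4}\big(E\|DF\|^4\big)^{1/4}.
\end{equation}
At the price of an arbitrarily small loss in the exponent, the gradient can be dropped and the fourth moment replaced by the second.

\begin{prop}
Let $F\in\mathbb D^{2,2}$ have variance $\sigma^2>0$, and put $L^2=E\|D^2F\|_{\op}^2$. For every $\eta\in(0,1)$,
$$d_W\Big(\frac{F-EF}\sigma,Z_1\Big)\le C_\eta\Big(\frac L\sigma\Big)^{1-\eta}.$$
\end{prop}
\begin{proof}
If $L=0$, then $F$ is Gaussian. If $L>\sigma$, it suffices to note that the left side is at most $2$. Otherwise use Corollary \ref{near} with $d=1$; there $Q$ is normal with mean $EF$ and variance $\sigma^2$.
\end{proof}

\begin{exam}
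Let $F=\sum_{i\le n}\cos(n^{1/5}Z_i)$. The quantities $\sigma$, $\|DF\|$ and $\|D^2F\|_{\op}$ have orders $n^{1/2}$, $n^{7/10}$ and $n^{2/5}$. So the right side of (\ref{npr}) grows like $n^{1/10}$, whereas $L/\sigma$ decays like $n^{-1/10}$.
\end{exam}

\subsection{Multiple Wiener--It\^o integrals}
Let $I_j(g)$ be the multiple integral of a symmetric kernel $g\in L^2([0,T]^j)$. Denote by $\mathcal W_d$ the class of random variables $\sum_{j=1}^dI_j(g_j)$ with variance one.

\begin{prop}
Let $d,M\ge1$ be integers and let $\eta\in(0,1)$.

\noindent(i) For every $F\in\mathcal W_d$ and $k\ge1$, there is $Q\in\cP_{d,k}\cap\mathcal W_d$ with $d_{TV}(F,Q)\le C_{d,M}k^{-M}$.

\noindent(ii) For $\delta\in(0,1)$, the laws of the elements of $\mathcal W_d$ can be covered by at most $\exp(C_{d,\eta}\delta^{-\eta})$ total variation balls of radius $\delta$.

\noindent(iii) If $F=\sum_{j=1}^{d+1}I_j(g_j)\in\mathcal W_{d+1}$, there is $Q\in\mathcal W_d$ with $d_W(F,Q)\le C_{d,\eta}\|g_{d+1}\|_{\op}^{1-\eta}$.
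\end{prop}
\begin{proof}
(i) Here $D^{d+1}F=0$. Apply Theorem \ref{main} with $\lceil M/\theta\rceil$ in place of $M$, and then Lemma \ref{tv}.

(ii) By (i), accuracy $\delta/2$ is reached with $k\le C\delta^{-1/M}$. The set $\cP_{d,k}\cap\mathcal W_d$ is the unit sphere of a Euclidean space of dimension at most $(k+1)^d$. It has a net of radius $c\delta^{1/\theta}$ in $L^2$ with at most $\exp(C(k+1)^d\ln(2/\delta))$ points. For small $c$, Lemma \ref{tv} shows that this is a $\delta/2$-net in total variation. Now choose $M>d/\eta$.

(iii) We have $D^{d+1}F=(d+1)!\,g_{d+1}$, so we may take $L=(d+1)!\|g_{d+1}\|_{\op}$. Corollary \ref{near} covers the case $0<L\le1$. If $L=0$ take $Q=F$, and if $L>1$ take $Q=Z_1$.
\end{proof}

\begin{rem}
The minimum distance estimator of Yatracos \cite{Yat}, built from $n$ independent samples and a $\delta$-net of cardinality $\mathcal N\ge2$, has expected total variation error $O(\delta+\sqrt{\ln\mathcal N/n})$. By (ii), the law of any $F\in\mathcal W_d$ can therefore be estimated with error $O(n^{-1/2+\eta})$, uniformly over the class. This rate is almost parametric, although the kernels range over an infinite-dimensional space.
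\end{rem}

\subsection{It\^o stochastic integrals}
Finally we return to the integrals studied in \cite{Dung}. We regard $D^du$ as a random element of $\mathfrak H^{\otimes(d+1)}$. It enters the bound through its operator norm, while one further derivative enters through its Hilbert--Schmidt norm.

\begin{prop}
Let $d\ge1$, and let $u\in\mathbb D^{d+1,2}(\mathfrak H)$ be adapted. Put $\sigma^2=\int_0^TE|u_s|^2ds$ and
$$L=(d+1)\big(E\|D^du\|_{\op}^2\big)^{1/2}+\big(E\|D^{d+1}u\|^2\big)^{1/2}.$$
If $0<L\le\sigma$, then for every $\eta\in(0,1)$ there is a centered $Q\in\cP_d$ with variance $\sigma^2$ such that
$$d_W\Big(\int_0^Tu_s\,dB_s,\,Q\Big)\le C_{d,\eta}\,\sigma^\eta L^{1-\eta}.$$
\end{prop}
\begin{proof}
Let $F=\int_0^Tu_s\,dB_s$. Iterating the differentiation rule for It\^o integrals \cite{Nualart}, we get $F\in\mathbb D^{d+1,2}$ and
$$D^{d+1}_{r_0,\dots,r_d}F=\sum_{i=0}^dD^d_{r_0,\dots,\widehat{r_i},\dots,r_d}u_{r_i}+\int_0^TD^{d+1}_{r_0,\dots,r_d}u_s\,dB_s,$$
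where the hat marks an omitted variable. Each term of the sum has operator norm $\|D^du\|_{\op}$. We bound the operator norm of the last term by its Hilbert--Schmidt norm and use the It\^o isometry. This gives $E\|D^{d+1}F\|_{\op}^2\le L^2$, and Corollary \ref{near} applies.
\end{proof}

\end{document}
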